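# Asymptotically Sharp Competitive Ratios for Inelastic Demands of Bounded Duration under an Apparent Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator must accept or reject indivisible complex-valued demands online, keeping the magnitude of the served load within a known time-varying capacity. Each demand is at most the smallest capacity, lasts at most $T$ slots, and has a utility per unit of apparent power in $[1,U]$. The phases lie in a sector of angle $\theta\in(0,\pi)$. We prove that no randomized algorithm can guarantee more than a $1/(2\ln(TU))$ fraction of the optimum. For $\theta\le\pi/2$ and fixed $T$, we attain $(1-o(1))/(2\ln U)$ as $U\to\infty$, so the constant 2 is optimal throughout this range. For single-slot demands and obtuse $\theta$, the optimal constant is $\lfloor 2/\sin\theta\rfloor$ whenever $2/\sin\theta$ is not an integer. It thus stays at 2 until about $138.2^\circ$ and then rises in unit steps.

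**Index Terms:** Demand response, inelastic demands, apparent power constraint, competitive analysis, lower bounds.

## I. Introduction

An islanded microgrid is limited by apparent power, the modulus of the sum of the complex demands it serves. Many appliances can only be switched on or off, and their requests must be answered before later ones are known. Admission control is then an online packing problem whose feasible region in each time slot is a disc.

Karapetyan, Khonji, Chau and Elbassioni [1] studied this problem under the no bottleneck assumption. For a phase spread $\theta\le\pi/2$, they give the competitive ratio
$$\Omega\!\left(\frac{\cos(\theta/2)}{\log(1+TU)}\right),$$
where $T$ bounds the durations and $U$ the variation in utility per unit of apparent power. They replace each demand by its magnitude, which costs the factor $\cos(\theta/2)$. The constant in their analysis is below $1/1000$. They close by noting that they know of no lower bound for the problem.

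This paper asks how far that guarantee can be raised, and how the best guarantee depends on the phase spread. Under the same assumption, we obtain three answers.

1. For every $\theta>0$, the ratio is at most $1/(2\ln(TU))$. This holds even with constant capacity and chronological arrivals.
2. For $0<\theta\le\pi/2$ and fixed $T$, the ratio $(1-o(1))/(2\ln U)$ is attainable as $U\to\infty$, uniformly over all horizons and capacity profiles. The phase spread does not enter the leading term.
3. For $T=1$ and fixed obtuse $\theta$, the optimal ratio is $(1+o(1))/(\lfloor2/\sin\theta\rfloor\ln U)$, except possibly where the floor jumps. This constant is asymptotic to $\sec(\theta/2)$ as $\theta\to\pi$, so the cosine factor is the right one in that limit.

The constants have a geometric meaning. A set of demands can touch the capacity circle through an exact cancellation of reactive power, which an online algorithm cannot anticipate. It can, however, reproduce any set that stays feasible when members are deleted or slightly perturbed. In the second and third results, the constant is the worst-case number of such robust sets needed to cover one feasible set.

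## II. Related Work

### A. Online Algorithms

For online knapsack with small real items, the optimal ratio is $1/(1+\ln U)$ [2]. The hard inputs raise the price until a random stopping point, as in one-way trading [3]. Order-optimal ratios for small items with departures appear in [4], [5]. Ekbatani et al. [6] obtain the sharp leading constant 1 for unit-size jobs on large servers. These works on departures bound the reward per unit of time, whereas the utility range here does not scale with duration. Logarithmic barriers for admitting intervals are classical [7]. Lemma 1 below gives the coefficient 1 in front of $\ln(TU)$ in the present normalization.

For real items of arbitrary size and $U=1$, the optimal randomized ratio is $1/2$ [8], [9]. We borrow from [8] the idea of hiding which item will later receive a complement. Bienkowski et al. [10] study signed real items against a benchmark that must be feasible after every arrival, unlike the benchmark of [1].

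Our algorithm builds on exponential prices [11], [12], on rounded item types and configurations from bin packing [13], and on following one of several simulated solutions at random [7].

### B. Alternating Current Power Allocation

The offline complex-demand knapsack problem is studied in [14], [15], whose hardness proofs already exploit the curvature of the constraint. Offline scheduling is treated in [16]. The online study [1] was continued for microgrids with network constraints in [17]. We know of no earlier sharp leading constant for the online problem with inelastic complex demands.

## III. Model and Problem Formulation

### A. Customers and Capacities

The horizon $\{1,\dots,m\}$ and the capacity profile $(C_t)$ are known. Customer $k$ has a demand $S_k\in\mathbb C$, an interval $T_k$ and a utility $u_k$. A set $X$ of customers is *feasible* if
$$\Big|\sum_{k\in X:\,t\in T_k}S_k\Big|\le C_t\qquad\text{for all }t.$$
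The sum is called the *load* at $t$. Following [1], we assume the following, with all parameters known.

1. *No bottleneck:* $0<|S_k|\le\min_tC_t$.
2. $|T_k|\le T$ and $1\le u_k/|S_k|\le U$. In the notation of [1], $T=T_{\max}$ and $U=a^{\max}/a^{\min}$.
3. After a rotation, $S_k\in\Gamma\triangleq\{z:|\arg z|\le\theta/2\}$. We allow any $0<\theta<\pi$.

We write $\mathbf i=\sqrt{-1}$ and $\langle w,z\rangle=\mathrm{Re}(\bar wz)$.

### B. Competitive Ratio

Customers arrive one at a time, even if their intervals start in the same slot. Each is irrevocably accepted or rejected. The input may end at any moment, so the accepted set must always be feasible. Let $\mathrm{Opt}(\sigma)$ be the largest utility of a feasible subset of the input $\sigma$, and define
$$\mathtt{CR}^*(\theta,T,U)\triangleq\inf_{m,(C_t)}\ \sup_{\mathrm{Alg}}\ \inf_\sigma\frac{\mathbb E[\mathrm{Alg}(\sigma)]}{\mathrm{Opt}(\sigma)},$$
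where Alg ranges over randomized online algorithms.

Arrivals are *chronological* if the start slots are nondecreasing. Our hard inputs are chronological. Their utilities lie in $[1/3,U]$, so they also respect the a priori utility bounds assumed in [1]. Our algorithm needs neither property.

Finally, define the *critical angles*
$$\theta_K\triangleq\pi-\arcsin\frac2{K+1},\qquad K=2,3,\dots$$
For example, $\theta_2\approx138.2^\circ$ and $\theta_3=150^\circ$.

## IV. Limits of Online Algorithms

**Theorem 1.** *The following hold even for constant capacity and chronological arrivals.*

*(a) For all $0<\theta<\pi$ and $TU>1$,*
$$\mathtt{CR}^*(\theta,T,U)\le\frac1{2\ln(TU)}.$$

*(b) If $K\ge3$ is an integer, $\theta>\theta_{K-1}$ and $1\le M<U$, then*
$$\mathtt{CR}^*(\theta,T,U)\le\frac1K\Big(\frac1{\ln(TU/M)}+\frac4M\Big).$$

Part (a) shows that the guarantee stated in [1] can be improved by at most an absolute constant factor. The proofs of all theorems are in the appendix.

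## V. An Asymptotically Optimal Algorithm

**Theorem 2.** *Fix $0<\theta\le\pi/2$ and $T\ge1$. As $U\to\infty$,*
$$\mathtt{CR}^*(\theta,T,U)=\frac{1+o(1)}{2\ln U}.$$

We describe the algorithm for a fixed horizon $m$, capacities in a fixed range $[1,\Lambda]$, and $|S_k|\le1$. Appendix D removes these restrictions.

### A. Types and Templates

Fix an integer $L\ge10$ and put $\delta=1/L$. Customer $k$ is *large* if $|S_k|\ge\delta^2$, and then has *weight* $q_k=1$. Otherwise it is *small* and has weight $q_k=|S_k|/\delta<\delta$. In both cases $v_k\triangleq S_k/q_k$ belongs to the compact set
$$A\triangleq\{v\in\Gamma:\delta^2\le|v|\le1\}.$$

Partition $A$ into finitely many cells of diameter at most $\xi$, where $\xi$ comes from Lemma 3. A *type* $j$ consists of an interval, a cell, and the label large or small. Its vector set $A_j$ is the cell, intersected with the circle $|v|=\delta$ if the label is small. Discard the types with $A_j=\emptyset$, and let $d$ be the number remaining. Customer $k$ has the type $j(k)$ determined by $T_k$, $v_k$ and its label.

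A *family* is a finite list of nonzero vectors in $\Gamma$ of modulus at most 1, each with an interval. A *template* is a vector $\nu\in\mathbb Z_{\ge0}^d$ such that every family formed by taking, for each $j$, at most $\nu_j$ vectors from $A_j$ on the interval of $j$ is feasible. Repetitions are allowed. We use three properties of templates.

- Their entries sum to at most $D\triangleq m\Lambda/(\delta^2\cos\frac\theta2)$, as one sees by taking real parts.
- The unit vector $e_j$ is a template. For small $j$, so is $Le_j$.
- A set of customers with total weight at most $\nu_j$ in each type $j$ is feasible.

For the last property, fill each of the $\nu_j$ places of type $j$ with $v_k$ with probability $q_k/\nu_j$, for the customers $k$ of that type. Leave it empty with the remaining probability. Every outcome is feasible, the expected load is the load of the set, and discs are convex.

For prices $p\in\mathbb R^d_{\ge0}$, let $h(p)$ be the maximum of $\sum_jp_j\nu_j$ over all templates.

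### B. The Algorithm

The algorithm simulates $N$ copies of the grid and follows a random one. Set
$$\eta=\frac{\delta^2}{D},\qquad Z=\Big\lceil2\Big(LD+\frac{\ln d}\eta\Big)\Big\rceil,\qquad N=dZ+1+\Big\lceil\log_{1+\delta}\frac{dDU}{\eta\delta^3}\Big\rceil.$$
A copy with template $\nu$ is *available* for type $j$ if the weight of type $j$ that it holds is less than $(1-\delta)\nu_j$.

**Algorithm 1: $\mathtt{Templates}$**

*Initialization.* Set $\lambda=p_1=\dots=p_d=\delta^3/D$. For each $j$, give the template $e_j$ to $Z$ copies. Choose one of the $N$ copies uniformly at random.

*Upon customer $k$ of type $j$.* Repeat the following two steps $L$ times, stopping as soon as $u_k<q_kp_j$ at the start of a repetition.

1. **Sale.** Add $k$ to a copy that is available for $j$ and does not contain $k$. Record the *payment* $q_kp_j$. Then set $p_j\leftarrow p_je^{\eta q_k}$.
2. **Openings.** While $\sum_ip_i>d\lambda$, give a template $\nu$ attaining $h(p)$ to a copy that has none, and set
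$$\lambda\leftarrow(1+\delta)\lambda,\qquad p_i\leftarrow(1+\delta)e^{-(1-\delta)\eta\nu_i}p_i\quad\text{for all }i.$$

Accept $k$ if and only if it was added to the chosen copy.

## VI. Obtuse Phase Spreads

For $\theta>\pi/2$, deleting a customer can make a feasible set infeasible. With single-slot demands, the same algorithm nevertheless remains asymptotically optimal away from the critical angles.

**Theorem 3.** *Fix $\pi/2<\theta<\pi$ with $\theta\notin\{\theta_2,\theta_3,\dots\}$. As $U\to\infty$,*
$$\mathtt{CR}^*(\theta,1,U)=\frac{1+o(1)}{\lfloor2/\sin\theta\rfloor\,\ln U}.$$

The main ingredient is Lemma 5, a partition result for plane vectors. It is proved by running First-Fit outward from the bisector of the sector.

## VII. Conclusion

For fixed maximum duration and $U\to\infty$, the optimal leading constant is 2 at every positive phase spread up to $\pi/2$. For single-slot demands it continues as an integer staircase.

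Three cases remain undetermined. At $\theta=\theta_K$ and $T=1$, our proofs place the constant between $K$ and $K+1$. We do not claim that Theorem 1 has the best constant when $T>1$ and $\theta>\pi/2$, or when $T$ grows. Also, the mesh $\xi$ comes from compactness and the lower-order terms are large, so Algorithm 1 is not intended for practical use.

## Appendix

### A. A Random Sequence of Offers

An *offer* is a pair $(I,c)$ of an interval and a price.

**Lemma 1.** *Let $TU>1$ and $0<\varepsilon<1$. There are a horizon $m$ and a random sequence of offers of bounded length, with $|I|\le T$, $c\in[1,U]$ and nondecreasing start slots, as follows. After each offer it is announced whether that offer is* final, *and:*

- **(A1)** *No offer meets the interval of an earlier final offer.*
- **(A2)** *An online rule that selects offers with disjoint intervals, deciding on each before its announcement, collects expected total price at most $m/T$.*
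- **(A3)** *The total price $V$ of the final offers satisfies $\mathbb E[V]\ge(1-\varepsilon)\frac mT\ln(TU)$.*

*Proof.* Take a large integer $n$ and put $r=(TU)^{1/n}$. Start with $s=1$ and with the value $y_t=1/T$ on every slot. Write $y(I)=\sum_{t\in I}y_t$. While $s\le m-T+1$, do the following.

- Offer the shortest interval $I=[s,s']$ with $y(I)\ge1$, at price $c=\min\{U,y(I)\}$.
- If $y_s<U$, then with probability $1/r$ the offer is not final, and all values in $I$ are multiplied by $r$.
- In all other cases the offer is final. The values in $I$ become $0$, and $s\leftarrow s'+1$.

The values from slot $s$ onward are always nonincreasing in $t$ and belong to $\{r^i/T:0\le i\le n\}$. Hence $|I|\le T$, and there are at most $m(n+1)$ offers. Property (A1) is immediate.

Each $y_t$ is a nonnegative supermartingale. By optional stopping, its value at the moment when the rule selects an offer containing $t$, taken as $0$ if this never happens, has expectation at most $1/T$. Since $c\le y(I)$, summing over $t$ proves (A2).

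Each slot $t\le m-T+1$ belongs to exactly one final offer. Let $Y_t$ be its value when that offer is made. If $y_s=U$, then $I=\{s\}$. So whenever a slot of value below $U$ is offered, its value is multiplied with probability exactly $1/r$. Thus $\mathbb P[Y_t\ge r^i/T]=r^{-i}$ for $0\le i\le n$, which gives
$$\mathbb E[Y_t]=\frac{1+n(1-1/r)}T,\qquad \mathbb E\big[Y_t^2\mathbf 1_{Y_t<1}\big]=\frac{r-1}{rT^2}\sum_{i\ge0:\,r^i<T}r^i\le\frac1T.$$

Every offer satisfies
$$c\ge\sum_{t\in I}\big(y_t-y_t^2\mathbf 1_{y_t<1}\big).$$
This is clear if $|I|=1$. Otherwise all values in $I$ are below 1, and minimality of $I$ gives $y(I)-1<y_{s'}\le y_{s'}y(I)\le\sum_{t\in I}y_t^2$, while $c\ge1$.

The summands are nonnegative, so $\mathbb E[V]\ge(m-T+1)\,n(1-1/r)/T$. Since $n(1-1/r)\to\ln(TU)$, taking $n$ and $m$ large proves (A3). ∎

### B. Proof of Theorem 1

Let $C_t=1$ for all $t$. For any input distribution, the competitive ratio of an algorithm is at most $\mathbb E[\mathrm{Alg}]/\mathbb E[\mathrm{Opt}]$.

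*Part (a).* Fix pairwise disjoint sets $F_1,F_2,\dots$, each of $\lceil1/\varepsilon\rceil$ positive numbers. Choose their elements $f$ so small that $\frac12\pm\mathbf if$ lie in $\Gamma$ and have modulus at most $(1+\varepsilon)/2$.

Replace the $\ell$-th offer $(I,c)$ of Lemma 1 by the following customers, each with interval $I$ and utility $c$ times its modulus. First come the demands $\frac12+\mathbf if$ for all $f\in F_\ell$. Then comes one demand $\frac12-\mathbf if^*$, with $f^*$ drawn uniformly and independently from $F_\ell$.

The conjugate pairs of the final offers form a feasible set, so $\mathrm{Opt}\ge V$.

Three customers cannot share a slot. Two have total real part 1, so they can share a slot only if their imaginary parts cancel. They must then be the conjugate pair of a single offer.

Consequently, the offers from which the algorithm accepts someone have disjoint intervals, and (A2) applies to them. To accept two customers from one offer, the algorithm must commit to a single $f$ before $f^*$ is drawn. That choice succeeds with probability at most $\varepsilon$. Therefore
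$$\mathbb E[\mathrm{Alg}]\le\frac{(1+\varepsilon)^2}2\cdot\frac mT.$$
Apply (A3) and let $\varepsilon\to0$.

*Part (b).* Here $\theta$ is obtuse and $\sin\theta<2/K$. Choose $\rho\in(\frac12,1]$ with $K\rho\sin\theta\le1$. Apply Lemma 1 with $U/M$ in place of $U$.

Replace each offer $(I,c)$ by $K$ *main* customers on $I$, each with demand $\rho e^{\mathbf i\theta/2}$ and utility $M\rho c$. If the offer is final, follow them by $K$ *compensators* on $I$, each with demand $\rho|\cos\theta|e^{-\mathbf i\theta/2}$ and utility $\rho|\cos\theta|$.

The $2K$ customers of a final offer have a load of modulus $K\rho\sin\theta\le1$. Hence $\mathrm{Opt}\ge KM\rho V$.

When a main customer arrives, no compensator meets its interval, by (A1). Since $2\rho>1$, the accepted main customers have disjoint intervals. By (A2), their expected utility is at most $M\rho m/T$.

By the triangle inequality, the compensators accepted from one offer have total utility at most $1+\rho\le2$. There are at most $V$ final offers. Thus $\mathbb E[\mathrm{Alg}]\le M\rho m/T+2\mathbb E[V]$. Divide by $KM\rho\,\mathbb E[V]$, apply (A3), and let $\varepsilon\to0$. ∎

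### C. Analysis of Algorithm 1

Consider the following two settings.

- **(S1)** $\theta\le\pi/2$ and $K=2$, with any fixed $m$ and $\Lambda$.
- **(S2)** $m=\Lambda=1$, $K\ge2$ and $\theta<\theta_K$.

**Lemma 2.** *In either setting, Algorithm 1 is well defined, its output is feasible, and*
$$\mathrm{Opt}\le(K+2m^2\delta)\,\frac{1+2\delta}{1-5\delta}\,\big((1+\delta)\ln U+O(1)\big)\,\mathbb E[\mathrm{Alg}].$$
*The $O(1)$ term is independent of $U$, of the input, and of the profile in $[1,\Lambda]^m$.*

*Proof.* Since $\eta\nu_i\le\delta^2\le\ln(1+\delta)$, prices never decrease. Write $h$ for the current value of $h(p)$, and note that $h\ge\max_ip_i$. For now, suppose that there are unlimited copies without a template.

*Sales are possible and feasible.* The update rules give
$$\frac1\eta\ln\frac{p_j}\lambda=(\text{weight of type $j$ in all copies})-(1-\delta)\sum_{\text{openings}}\nu_j.$$
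Before a sale we have $p_j\le d\lambda$. Summing over all copies with a template,
$$\sum\big((1-\delta)\nu_j-\text{weight of type $j$ held}\big)\ge(1-\delta)Z-\frac{\ln d}\eta\ge LD.$$
Each term is at most $D$. So at least $L$ copies are available, and fewer than $L$ contain the current customer.

After the sale, that copy holds weight at most $\nu_j$ of type $j$. For large types this follows from integrality, and for small types from $q_k<\delta\le\delta\nu_j$. Hence every copy stays feasible.

*Payments control prices.* Define
$$\Phi=\frac{\sum_ip_i-d\lambda}{(1+\delta)\eta}.$$
A sale with payment $b$ raises $p_j$ by an amount between $\eta b$ and $(1+\delta)\eta b$. It starts from $\Phi\le0$ and raises $\Phi$ by at most $b\le h$.

For $0\le x\le\delta$ we have $1-x\le e^{-x}\le1-(1-\delta)x$. An opening therefore changes $\Phi$ to a value $\Phi'$ with
$$(1+\delta)\Phi-h\le\Phi'\le(1+\delta)\Phi-(1-2\delta)h,$$
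where $h$ is taken before the opening. If $0<\Phi\le h$, this yields $-h\le\Phi'\le\Phi-(1-3\delta)h$. By induction, $|\Phi|\le h$ at all times, and each loop of openings terminates.

Let $B$ be the total payment so far. Let $H$ be the sum of the values of $h$ just before the openings so far. Summing the changes of $\Phi$ gives
$$(1-3\delta)H\le B+h.$$
Initially $h\le\delta^3$. An opening raises $h$ by at most $\delta h$, and a sale raises it by at most $D(1+\delta)\eta b\le2\delta^2b$. Hence $h\le\delta^3+\delta H+2\delta^2B$. Eliminating $H$, we obtain
$$(1-4\delta)h\le\delta^3+(1+2\delta)\delta B.\tag{1}$$

*The $N$ copies suffice.* A sale requires $p_j\le u_k/q_k\le U$ and leaves $p_j\le2U$. Since prices are monotone, sales raise each price by at most $2U$ in total. Thus $\eta B\le2dU$, and (1) gives $h\le dU/\eta$.

An opening requires $\lambda<\max_ip_i\le h$. The level $\lambda$ starts at $\delta^3/D$ and is multiplied by $1+\delta$ at each opening. So there are at most $N-dZ$ openings. Also, $\delta N\le(1+\delta)\ln U+O(1)$.

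*Utility.* Let $W$ be the total utility in all copies, so that $\mathbb E[\mathrm{Alg}]=W/N$. Let $p$ now denote the final prices. A customer with $u_k\ge q_kp_{j(k)}$ was sold $L$ times, and no payment exceeded the buyer's utility. Therefore
$$\sum_k\big(u_k-q_kp_{j(k)}\big)^+\le\delta(W-B).\tag{2}$$

If every customer was sold $L$ times, then $\mathrm{Opt}\le\delta W$. Otherwise some $k$ satisfies $h\ge p_{j(k)}>u_k/q_k\ge\delta^2$, and (1) gives $(1-5\delta)h\le(1+2\delta)\delta B$. By (2) and part (B2) of Lemma 3 below,
$$\mathrm{Opt}\le(K+2m^2\delta)h+\delta(W-B)\le(K+2m^2\delta)\frac{1+2\delta}{1-5\delta}\,\delta W.$$
In both cases the lemma follows from $\delta W=\delta N\,\mathbb E[\mathrm{Alg}]$. ∎

### D. Proofs of Theorems 2 and 3

Letting $U\to\infty$ and then $\delta\to0$ in Lemma 2 shows that the ratio $(1-o(1))/(K\ln U)$ is attainable in both settings.

*Proof of Theorem 2.* Theorem 1(a) gives the upper bound on $\mathtt{CR}^*$. For the converse, we reduce to (S1) with $m$ and $\Lambda$ independent of the profile, using the standard device of random shifting. Since $\theta\le\pi/2$, subsets of feasible sets are feasible.

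Normalize $\min_tC_t=1$. Let $1/\varepsilon\ge3$ be an integer and put $Q=2T^2/\varepsilon$. The *rank* of customer $k$ is $\lfloor\log_Q\min_{t\in T_k}C_t\rfloor$. At most $T^2$ intervals of length at most $T$ contain a given slot. Bounding the load of each interval by its smallest capacity shows that
$$\text{a feasible set with ranks at most $a$ has loads of modulus at most }T^2Q^{a+1}.\tag{3}$$

Cut the horizon after each slot in a random residue class modulo $T/\varepsilon$, and reject the customers that cross a cut. Also reject those whose rank lies in a random residue class modulo $1/\varepsilon$. Each customer survives with probability at least $1-2\varepsilon$.

The time blocks are now independent. The surviving ranks form maximal runs $\{a,\dots,a'\}$, called *bands*. For such a band put
$$C'_t=\max\big\{Q^a,\min\{C_t,T^2Q^{a'+1}\}\big\}.$$
Its customers use only slots with $C_t\ge Q^a$. By (3), they have the same feasible sets under $C$ and $C'$.

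Run Algorithm 1 separately for each block and band. Use the profile $C'$ if $a=0$, and $(1-\varepsilon)C'$ if $a\ge1$. After scaling, each run is in setting (S1), with $m\le T/\varepsilon$, $\Lambda=T^2Q^{1/\varepsilon}$, and demands of modulus at most 1.

The union of the outputs is feasible, by induction on the bands. Indeed, the lower bands have ranks at most $a-2$. By (3), they contribute at most $T^2Q^{a-1}\le\varepsilon C_t$ to any slot used by the current band.

It remains to bound the effect of the factor $1-\varepsilon$. Take a feasible set in a band with $a\ge1$. For each interval, consider the members with exactly that interval, and maximize $\sum z_ku_k$ subject to
$$0\le z_k\le1,\qquad\sum z_kS_k=(1-2\varepsilon)\sum S_k.$$
An optimal vertex has at most two fractional entries and keeps at least a $1-2\varepsilon$ fraction of the utility. Round these entries up. Over all intervals, this adds at most $2T^2\le\varepsilon C'_t$ to the modulus of each load. The result is therefore feasible under $(1-\varepsilon)C'$.

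Hence the optima of the separate runs have expected sum at least $(1-2\varepsilon)^2\mathrm{Opt}$. It follows that $\liminf_{U\to\infty}\mathtt{CR}^*\ln U\ge(1-2\varepsilon)^2/2$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 3.* Put $K=\lfloor2/\sin\theta\rfloor$, so that $\theta<\theta_K$. For $T=1$ the slots are independent, and each is in setting (S2) after scaling. This gives the attainable ratio.

For the upper bound, use Theorem 1(a) if $K=2$. If $K\ge3$, then $\theta>\theta_{K-1}$ because $\theta$ is not critical. Use Theorem 1(b) with $M=\ln^2U$. ∎

### E. Splitting a Feasible Set

Call a family *subfeasible* if
$$\langle w,\text{load at }t\rangle\le C_t\quad\text{for all $t$ and all unit $w$ with }|\arg w|\le\frac{\pi-\theta}2.$$
Feasible families are subfeasible. These vectors $w$ have nonnegative inner product with all of $\Gamma$, so deleting or shrinking members preserves subfeasibility. For $\theta\le\pi/2$ they include the direction of the load, and the two notions coincide.

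Call a family *loose* if, for each $t$, every sum of two or more of its members active at $t$ has modulus strictly below $C_t$. Single members have modulus at most $1\le C_t$. So every subfamily of a loose family is feasible.

**Lemma 3.** *In settings (S1) and (S2), there is $\xi>0$, independent of $U$ and of the profile in $[1,\Lambda]^m$, with the following properties.*

- **(B1)** *Every subfeasible family with vectors in $A$ splits into at most $K$ groups that remain loose when each vector is moved within $A$ by at most $\xi$.*
- **(B2)** *For every feasible set $X$ of customers and all $p\ge0$,*
$$\sum_{k\in X}q_kp_{j(k)}\le(K+2m^2\delta)\,h(p).$$

*Proof.* (B1) Such a family has $n\le D$ members, so there are finitely many possible lists of intervals. Fix one. The subfeasible pairs of a vector list and a profile form a compact subset of $A^n\times[1,\Lambda]^m$.

For each partition of the indices into at most $K$ groups, the pairs for which all groups are loose form a relatively open set. By Lemma 4 or Lemma 5 below, these open sets cover the compact set. Take $\xi$ smaller than a Lebesgue number of each of these finitely many covers, in the maximum metric.

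(B2) For each interval, consider the small customers of $X$ with exactly that interval. Maximize $\sum z_kp_{j(k)}$ subject to $z\ge0$ and $\sum z_kv_k=\sum q_kv_k$. The point $z=q$ is feasible, and the region is bounded because $\mathrm{Re}\,v_k>0$. An optimal vertex has at most two nonzero entries.

Round these entries down. For small types, $p_j\le\delta h(p)$ because $Le_j$ is a template. The total loss over all intervals is therefore at most $2m^2\delta h(p)$.

The large customers of $X$, together with $\lfloor z_k\rfloor$ copies of each small $v_k$, form a subfeasible family with vectors in $A$. Split it by (B1). The type counts of each group form a template, so the family has total price at most $Kh(p)$. ∎

**Lemma 4.** *If $\theta\le\pi/2$, every feasible family splits into two loose groups.*

*Proof.* The slot–member incidence matrix has consecutive ones in each column, so it is totally unimodular. By the theorem of Ghouila-Houri [18, Thm. 19.3], the columns of such a matrix can be signed so that every row sums to $-1$, $0$ or $1$. Group the members by sign.

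Let $z$ be a sum of two or more members of one group that are active at $t$. The other group then also has a member active at $t$. So the sum $z'$ of all remaining active members is a nonzero vector of $\Gamma$. Since $\langle z,z'\rangle\ge0$, we get $|z|^2\le|z+z'|^2-|z'|^2<C_t^2$. ∎

**Lemma 5.** *Let $K\ge2$ and $\theta<\theta_K$. Every subfeasible family on a single slot of capacity 1 splits into at most $K$ loose groups.*

*Proof.* Put $\beta=(\pi-\theta_K)/2$ and $\gamma=\pi/2-2\beta$. Then
$$\cos\gamma=\sin2\beta=\frac2{K+1},\qquad\sin\beta>\frac1{K+1}.$$
Every member $P$ has $|\arg P|<\pi/2-\beta=\beta+\gamma$. Let $z$ be the sum of the family. For each unit $w$ with $|\arg w|\le\beta$,
$$\langle w,z\rangle\le1,\qquad\text{and}\qquad\langle w,P\rangle>0\ \text{ for every member }P.\tag{4}$$

Process the members in nondecreasing order of $|\arg P|$. Put each in the first group that stays loose, opening a new group if necessary. Suppose that a member $S$ opens group $K+1$. Stop there, with groups $G_1,\dots,G_K$ and $G_{K+1}=\{S\}$. By conjugation, we may assume $\arg S\ge0$.

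For $i<j$, every $P\in G_j$ was refused by $G_i$. So it has a *witness* $y=g+P$ against $G_i$, where $g$ is a nonempty sum of earlier members of $G_i$ and
$$|g|\le1\le|y|,\qquad|\arg g|,\ |\arg y|\le|\arg P|.$$

**Claim 1.** *Every witness has $|\arg y|>\beta$.*

Otherwise apply (4) with $w=y/|y|$. A third group is nonempty, so $\langle w,z\rangle>|y|\ge1$, a contradiction. In particular, no member of $G_2,\dots,G_{K+1}$ is real.

**Claim 2.** *A witness $y=g+P$ lies on the same side of the real axis as $P$.*

Suppose not. Up to conjugation, $P=se^{\mathbf i\alpha}$ with $0<\alpha<\pi/2$, and $y=x_1-\mathbf ix_2$ with $x_1,x_2>0$. The conditions $\arg(y-P)\ge-\alpha$ and $|y-P|\le|y|$ read
$$x_2\cot\alpha+2s\cos\alpha\le x_1,\qquad x_2\tan\alpha+\frac s{2\cos\alpha}\le x_1.$$
Adding them and using $a+1/a\ge2$ twice gives $x_1\ge x_2+s$. Hence $(2x_1+x_2)^2>4(x_1^2+x_2^2)\ge4$, and so
$$3x_1-s\ge2x_1+x_2>2.$$

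Consider the $K$ groups other than the one that supplies $g$. Any two of them contain a witness, so the moduli of their members total at least 1. Averaging over pairs, the moduli in all $K$ groups total at least $K/2$. This total includes $|P|=s$. Each member has real part at least $\sin\beta$ times its modulus. Therefore
$$\mathrm{Re}\,z\ge x_1+\frac{K/2-s}{K+1}\ge x_1+\frac{1-s}3>1,$$
contradicting (4).

**Claim 3.** *Let $w=e^{\mathbf i\beta}$. For all $i<j$, some member of $G_j$ has a witness $y$ against $G_i$ with $\langle w,y\rangle>\cos\gamma$.*

Since $|y|\ge1$, it suffices to show $|\arg y-\beta|<\gamma$. If $G_j$ has a member of positive argument, its witness satisfies $\beta<\arg y<\beta+\gamma$ by Claims 1 and 2.

Otherwise all members of $G_j$ have negative argument, and $j\le K$. Let $P$ be the first member of $G_j$, and let $y$ be its witness against $G_i$. Let $g'+S$ be a witness of $S$ against $G_j$. The processing order and Claims 1 and 2 give
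$$\arg g'\le\arg P\le\arg y<-\beta,\qquad\arg(g'+S)>\beta.$$

Move a point $x$ radially from $g'$ to $g'/|g'|$, and then counterclockwise along the unit circle to $\hat y=y/|y|$. This path has two properties.

- We have $|x+S|\ge1$ throughout. On the radial part, this is because the convex function $\tau\mapsto|\tau g'+S|$ is at most 1 at $\tau=0$ and at least 1 at $\tau=1$. On the circular part, the angle between $x$ and $S$ decreases.
- The quantity $\langle w,x+S\rangle$ strictly increases. It ends at $\langle w,\hat y+S\rangle\le\langle w,y+S\rangle\le1$, by (4), since $y+S$ is a sum of distinct members.

Before the endpoint we thus have $\langle w,x+S\rangle<1\le|x+S|$, so $\arg(x+S)\ne\beta$. By continuity, $\arg(\hat y+S)\ge\beta$. Taking components perpendicular to $w$ gives
$$\sin(\beta-\arg y)\le|S|\sin(\arg S-\beta)<\sin\gamma.$$
Since $0<\beta-\arg y<\pi/2$, we conclude that $\beta-\arg y<\gamma$. This proves the claim.

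Finally, put $a_i=\sum_{P\in G_i}\langle w,P\rangle$. By Claim 3 and (4), $a_i+a_j>\cos\gamma$ for all $i<j$. Averaging over pairs gives
$$\langle w,z\rangle\ge\sum_{i=1}^{K+1}a_i>\frac{K+1}2\cos\gamma=1,$$
which contradicts (4). Hence group $K+1$ is never opened. ∎
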